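# Exact Anticausal Interpolation: Independence of Cause and Mechanism Is Worth Half a Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of an effect reflects both the distribution of its cause and the mechanism that links them. We determine when the independence of cause and mechanism allows the two contributions to be separated exactly. Let $E=g(C)$, where $g$ is an unknown increasing function whose logarithmic slope has $\alpha\ge0$ square integrable derivatives. Let the log quantile density of the cause, its *shape*, belong to a given convex model. Without independence, the distribution of $E$ determines the inverse mechanism, up to the units of $C$, if and only if no two shapes differ by a function in the Sobolev space $H^\alpha$. We prove that with independence the exact criterion is obtained by replacing $H^\alpha$ with the Besov space $B^{\alpha+1/2}_{2,1}$. Learning without labels is thus possible even in models where every effect distribution is compatible with every shape. For every Gaussian prior on shapes we determine the number of labels at which exact interpolation first becomes possible. For $\alpha\ge1$ we also obtain matching minimax bounds for finitely many unlabelled points. In the causal direction, no finite number of labels guarantees exact interpolation.

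**Keywords:** semi-supervised learning, anticausal learning, independence of cause and mechanism, identifiability, quasi-invariant measures

## 1. Introduction

Semi-supervised learning (SSL) can profit from unlabelled inputs only if their distribution says something about the rule that assigns the labels. Schölkopf et al. (2012) connected this requirement with causality. If $P_{\text{cause}}$ and $P_{\text{effect}|\text{cause}}$ arise independently, unlabelled causes are of no use for predicting the effect. Unlabelled effects may still be useful for predicting the cause.

Janzing and Schölkopf (2015) proved a version of this asymmetry for increasing deterministic relations $E=g(C)$. Following Information-Geometric Causal Inference (IGCI; Daniusis et al., 2010), they assume that the density of $C$ is uncorrelated with the slope of $g$ or with its logarithm. They show that a small correction based on $P_E$ then improves linear interpolation of $g^{-1}$. They also name the obstacle to going further: a feature of $P_E$ may stem from $g$ or from $P_C$, and the learner does not know which. Their methods settle for a weighted compromise between the two explanations.

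We ask how much of this ambiguity is unavoidable. This is the **exact interpolation problem**: *Let $E=g(C)$, where the increasing function $g$ and the distribution $P_C$ are unknown and have been chosen independently. Given $P_E$ and $n\ge0$ labelled pairs, when can we predict the cause from the effect without error?*

For $n=0$ the task looks hopeless, because any continuous distribution on an interval is mapped to any other by an increasing function. However, a mechanism that makes one cause distribution imitate another must be aligned with it. We show that an independent mechanism can produce such an imitation precisely when the difference between the two distributions is half a derivative smoother than the mechanism is required to be. This yields a necessary and sufficient condition for learning without labels (Theorem 1), the exact number of labels needed otherwise (Theorem 2), and the minimax error for finite unlabelled samples (Theorem 3). The lower bounds apply to all learners. The upper bounds require no knowledge of how the mechanism was drawn.

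Several earlier methods estimate the inverse mechanism from $P_E$. Janzing et al. (2015) use the distribution function of $E$, which is exact only for uniform causes. Sgouritsa et al. (2015) use a Gaussian process model with a uniform cause. Consistent estimators are known when $P_C$ is given or can be sampled (Zhang et al., 2019; Balabdaoui et al., 2021), and Wu et al. (2022) derive rates for anticausal SSL in parametric models. With unrestricted nonlinear maps, latent variables are in general not identifiable (Hyvärinen and Pajunen, 1999). Barin-Pacela et al. (2024) recover quantized latent variables from discontinuities of the density, and Anderes and Chatterjee (2009) recover a smooth deformation of a rough random field. Both rely on features that the unknown map is too smooth to create. Our results cover the case where it can create all of them, so that identification rests on independence alone.

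Section 2 introduces the model and the two lemmas on which the results rest. Section 3 describes what is possible without $P_E$ or without independence. Section 4 contains the main theorems and examples. Two technical proofs are deferred to the appendices.

## 2. Independence of Cause and Mechanism for Deterministic Relations

Fix $\alpha\ge0$ and put $s:=\alpha+\frac12$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$, $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions.

### 2.1 Shapes, Ranges and Mechanisms

The class $\mathcal G_\alpha$ of *mechanisms* consists of all strictly increasing, locally absolutely continuous $g:\mathbb R\to\mathbb R$ for which $W:=\log g'$ is locally in the Sobolev space $H^\alpha$. Since $H^0=L^2$, the class $\mathcal G_0$ contains every increasing diffeomorphism.

A *shape* is a function $S\in C^\gamma[0,1]$ with $\int S=0$. For $\alpha<\frac12$ we set $\gamma:=0$ and read $C^0$ as $L^\infty$, so that shapes only need to be bounded. For $\alpha\ge\frac12$ we fix a non-integer Hölder exponent $\gamma\in(\alpha-\frac12,\alpha)$. The cause with shape $S$ and *range* $[b,b+a]$ is

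$$C=b+aR_S(U),\qquad R_S(u):=\frac{\int_0^u e^{S}}{\int_0^1e^{S}},$$

with $U$ uniform on $[0,1]$. Thus $S$ is the centred log quantile density of $C$, a standard linear parameterization of distributions (Petersen and Müller, 2016). For $\alpha<\frac12$, every density on a compact interval that is bounded away from $0$ and $\infty$ has this form.

The effect $E=g(C)$ has quantile function $Q=g(b+aR_S)$. Hence $P_E$ reveals

$$Y:=\log Q'=S+W(b+aR_S)+\text{const}. \tag{1}$$

As in IGCI, we measure the cause in units in which its range is $[0,1]$. The anticausal function to be learned is then

$$f:=(g^{-1}-b)/a=R_S\circ Q^{-1}.$$

Given $P_E$, learning $f$ is equivalent to learning $S$, that is, to separating the summands in (1).

**Independence Assumption** *The distribution $P_C$ and the mechanism $g\in\mathcal G_\alpha$ are independent random objects. Given $S$, the pair $(a,b)$ has a Lebesgue density.*

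The first sentence is the usual Bayesian reading of the independence postulate (Guo et al., 2023; Dhir et al., 2024). The second says that the location and scale of the cause are not fixed in advance. It is a form of the genericity under random transformations proposed by Besserve et al. (2018). Whenever we need a specific law for $(a,b)$, we use the uniform distribution on $\Omega:=[1,2]\times[5,6]$.

### 2.2 The Critical Function Space

Let $\Delta_0$ be the orthogonal projection of $L^2(\mathbb R)$ onto the frequencies $|\xi|<1$. For $j\ge1$, let $\Delta_j$ be the projection onto $2^{j-1}\le|\xi|<2^j$. The Besov space $B:=B^s_{2,1}$ has the norm

$$\|D\|_B:=\sum_{j\ge0}2^{js}\|\Delta_jD\|_2 .$$

We have $H^{s+\varepsilon}\subset B\subset H^s$ for every $\varepsilon>0$, and $\|D\|_{C^\gamma}\lesssim\|D\|_B$ by Bernstein's inequality. On an interval, Sobolev and Besov norms are infima over extensions. For $T\in L^2[0,1]$, extended by zero, the dual norm is

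$$|T|_*:=\sup_{\|D\|_B\le1}\langle T,D\rangle=\sup_j2^{-js}\|\Delta_jT\|_2 . \tag{2}$$

Set $r:=1$ if $\alpha<\frac12$, and otherwise fix $r\in(s,1+\gamma)$. The following standard fact is proved in Appendix A.

**Lemma 1 (change of variables)** *Let $\varphi$ be an increasing bi-Lipschitz bijection of $\mathbb R$ with $\varphi'\in C^\gamma$. Then $w\mapsto w\circ\varphi$ is bounded on $B$ and on $H^t$ for $0\le t\le r$. The bounds depend only on $\|\varphi'\|_{C^\gamma}$ and $\|1/\varphi'\|_\infty$. Multiplication by a smooth compactly supported function is bounded on the same spaces.*

After extending $S$ to $\mathbb R$, the lemma applies to $R_S$ and $R_S^{-1}$.

### 2.3 What an Independent Mechanism Cannot Imitate

**Lemma 2 (approximate uncorrelatedness)** *Let $\Omega'$ be a compact set of pairs $(a,b)$ with $a>0$, and let $I$ be a compact interval containing the corresponding ranges. For every shape $S$, every $g\in\mathcal G_\alpha$ and every $T\in L^2[0,1]$,*

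$$\int_{\Omega'}\langle T,\,W(b+aR_S)\rangle^2\,da\,db\;\lesssim\;\|W\|_{H^\alpha(I)}^2\,|T|_*^2 .$$

*The constant depends only on $\Omega'$ and on a bound for $\|S\|_{C^\gamma}$.*

**Proof** We adapt the computation behind the reproducing formula of Calderón (1964). Replace $W$ by an extension of $W|_I$ with at most twice its norm. Put $\tilde T:=(T\circ R_S^{-1})\,(R_S^{-1})'$ on $[0,1]$. Since $\langle\tilde T,D\rangle=\langle T,D\circ R_S\rangle$, Lemma 1 gives $|\tilde T|_*\lesssim|T|_*$.

The inner product in question equals $\int W(b+ax)\tilde T(x)\,dx$. Writing $\mathcal F$ for the Fourier transform, the integral of its square over $b\in\mathbb R$ is

$$\frac1{2\pi}\int|\mathcal FW(\lambda)|^2\,|\mathcal F\tilde T(a\lambda)|^2\,d\lambda .$$

Let $a\le a_1$ on $\Omega'$. For $|\lambda|\ge1$, Eq. (2) yields

$$\int_0^{a_1}|\mathcal F\tilde T(a\lambda)|^2da\le\frac1{|\lambda|}\int_{|\xi|\le a_1|\lambda|}|\mathcal F\tilde T(\xi)|^2d\xi\lesssim|\lambda|^{2s-1}|\tilde T|_*^2=|\lambda|^{2\alpha}|\tilde T|_*^2 .$$

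For $|\lambda|<1$ we have $|\mathcal F\tilde T(a\lambda)|\lesssim|\tilde T|_*$, because sines and cosines of bounded frequency have bounded $B$-norm on $[0,1]$. Integrating over $\lambda$ proves the claim. ■

The factor $1/|\lambda|$, gained by averaging over the scale, is the source of the half derivative.

To see the relation to IGCI, apply the lemma with $R_S$ replaced by the identity and $T=p-1$, where $p$ is the density of the rescaled cause. The inner product is then the covariance of density and logarithmic slope, which IGCI postulates to be zero. Lemma 2 supplies such a relation, with an error bound, for every test function $T$.

### 2.4 What an Independent Mechanism Can Imitate

Given a prior $\nu$ on $\mathcal G_\alpha$, let $M_S$ be the law of $P_E$ when the shape is $S$, the pair $(a,b)$ is uniform on $\Omega$, and $g\sim\nu$ is independent of it. Put

$$\mathcal G_\alpha^1:=\{g\in\mathcal G_\alpha:\|\log g'\|_{H^\alpha[0,10]}\le1\}.$$

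**Lemma 3 (hiding a change of shape)**

*(i) For every finite-dimensional space $V\subset B$ of mean-zero functions there is a prior $\nu$ such that $M_{S+D}\ll M_S$ for all shapes $S$ and all $D\in V$. If $\alpha>0$, then $\nu$ is carried by diffeomorphisms.*

*(ii) Let $\alpha\ge\frac12$. For every $\varepsilon>0$ and every bound on $\|S\|_{C^\gamma}$ there is $\delta>0$ with the following property. If $\int D=0$ and $\|D\|_B\le\delta$, then some $\nu$ satisfies $\mathrm{TV}(M_{S+D},M_S)\le\varepsilon$ and $\nu(\mathcal G^1_\alpha)\ge1-\varepsilon$.*

The proof in Appendix B constructs a random mechanism whose law is quasi-invariant under reparameterizations of the cause. Measures of this kind go back to Shavgulidze (1978) and Malliavin and Malliavin (1990). Fan and Sung (2025) obtain quasi-invariance under maps with logarithmic slope in $H^{1/2}$, using random conformal weldings, which are singular. We need mechanisms in $\mathcal G_\alpha$ and a loss of exactly half a derivative for every $\alpha$.

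## 3. Baselines Without the Effect Distribution or Without Independence

Our first baseline covers both SSL in the causal direction and supervised learning in the anticausal direction.

**Lemma 4 (no exact interpolation without $P_E$)** *Fix a shape and $n\ge1$. There is a prior that satisfies the Independence Assumption, with $g\in\mathcal G_\alpha^1$, under which every estimate of $g$ from $P_C$ and $n$ labelled pairs has uniform error $\gtrsim n^{-\alpha-1}$ on the range, with probability at least $\frac12$. The same holds for estimates of $f$.*

**Proof** Let $(a,b)$ be uniform on $\Omega$ and put $k:=4n$. Take a smooth $\chi$ supported in $(0,1)$ with $\chi(\frac12)=1$, independent random signs $\epsilon_i$, and

$$g(x):=x+\delta k^{-\alpha-1}\sum_{i=0}^{10k-1}\epsilon_i\,\chi(kx-i).$$

The $l$th derivative of $\log g'$ is $O(\delta k^{l-\alpha})$. Hence $g\in\mathcal G_\alpha^1$ and $\frac12\le g'\le2$ for a small constant $\delta$. The range contains more than $n$ cells $[i/k,(i+1)/k]$, so one of them contains no labelled cause. Its sign is independent of the data. Flipping it changes both $g$ and $f$ by $\gtrsim k^{-\alpha-1}$. ■

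The second baseline allows the mechanism to depend on the cause.

**Lemma 5 (identifiability without independence)** *Two shapes $S,S'$ produce the same $P_E$ for some ranges and some mechanisms in $\mathcal G_\alpha$ if and only if $S-S'\in H^\alpha$.*

**Proof** Necessity follows from (1) and Lemma 1. For sufficiency, take the range $[0,1]$. The logarithmic slope of $R_S\circ R_{S'}^{-1}$ is $(S-S')\circ R_{S'}^{-1}$ plus a constant. It is bounded and in $H^\alpha$, so the map extends to a mechanism. This mechanism produces from $S'$ the same effect distribution that the identity produces from $S$. ■

For $\alpha=0$, therefore, no two shapes can be told apart without independence.

## 4. Exact Semi-Supervised Interpolation

### 4.1 Interpolation Without Labels

**Definition 1 (identifiability under independence)** *A set $\mathcal S$ of shapes is identifiable under independence if there is a measurable map $\Psi$ such that $\Psi(P_E)=S$ for every $S\in\mathcal S$, every $g\in\mathcal G_\alpha$ and almost every $(a,b)$.*

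By Fubini's theorem, this says that a single learner recovers $f$ almost surely under every prior that satisfies the Independence Assumption and has $S\in\mathcal S$.

**Theorem 1 (independence is worth half a derivative)** *Let the set of shapes $\mathcal S$ be a countable union of closed convex subsets of $L^2[0,1]$. Then $\mathcal S$ is identifiable under independence if and only if no two distinct elements of $\mathcal S$ differ by a function in $B^{\alpha+1/2}_{2,1}$.*

The hypothesis covers all countable models, all finite-dimensional linear models and all closed convex nonparametric models.

The proofs in this section use the following seminorms on $L^2[0,1]$, whose statistical meaning will appear in Subsection 4.3:

$$N_m(D):=\inf\big\{\|D_1\|_B+\sqrt m\,\|D_2\|_2\;:\;D-D_1-D_2\text{ is constant}\big\}.$$

Directly from the definition,

$$|\langle T,\cdot\rangle|\le\varepsilon N_m\quad\Longrightarrow\quad\textstyle\int T=0,\quad|T|_*\le\varepsilon,\quad\|T\|_2\le\varepsilon\sqrt m . \tag{3}$$

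**Lemma 6 (limit of the seminorms)** *If $D_m\to D$ weakly in $L^2$ along a sequence $m\to\infty$ and $N_m(D_m)$ stays bounded, then $D\in B$.*

**Proof** Choose nearly optimal decompositions of the $D_m$. Their second summands tend to zero in $L^2$. Their first summands have extensions that are bounded in $B$, and so the constants are bounded too. Along a subsequence, the constants converge and the extensions converge weakly in $L^2(\mathbb R)$. The limit of the extensions lies in $B$, by weak lower semicontinuity of each $\|\Delta_j\cdot\|_2$ and Fatou's lemma. Constants belong to $B$ on $[0,1]$. ■

**Proof of Theorem 1** Suppose that $S\ne S'$ in $\mathcal S$ differ by an element of $B$. Lemma 3 gives a prior with $M_{S'}\ll M_S$. A map that returns $S$ almost surely under $M_S$ also returns $S$ almost surely under $M_{S'}$. So $\mathcal S$ is not identifiable.

Now suppose that there is no such pair. Intersect the given convex sets with the closed $L^2$-balls that have rational radii and centres in a countable dense set. This yields countably many weakly compact convex *pieces*. Any two distinct elements of $\mathcal S$ lie in disjoint pieces.

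Let $\mathcal K,\mathcal K'$ be disjoint nonempty pieces. The set $\mathcal K-\mathcal K'$ is weakly compact, convex and disjoint from $B$. By Lemma 6,

$$\delta_m:=\inf_{\mathcal K-\mathcal K'}N_m\to\infty .$$

For large $m$, separate $\mathcal K-\mathcal K'$ from the open convex set $\{N_m<\delta_m\}$ by the Hahn–Banach theorem. We obtain $T_m\in L^2$ with

$$\langle T_m,\cdot\rangle\ge1\ \text{ on }\mathcal K-\mathcal K',\qquad|\langle T_m,\cdot\rangle|\le N_m/\delta_m . \tag{4}$$

Keep a subsequence with $\sum\delta_m^{-2}<\infty$. By (1), (3) and Lemma 2, the sum $\sum_m\langle T_m,Y-S\rangle^2$ is locally integrable in $(a,b)$, for every true shape $S$ and every $g$. Therefore

$$\langle T_m,Y-S\rangle\to0 \tag{5}$$

for almost every $(a,b)$, simultaneously for the countably many pairs of disjoint pieces.

By (4), for any given $Y$ at most one $S\in\mathcal S$ satisfies all the conditions (5). Let $\Psi$ return this shape if it exists, and a fixed shape otherwise. The pairs $(Y,S)$ that satisfy the conditions form a Borel set whose sections have at most one point, so $\Psi$ is Borel by the Lusin–Souslin theorem. By (5), it returns the true shape for almost every $(a,b)$. ■

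The learner has a simple description. Each candidate shape implies a logarithmic slope for the mechanism, and the learner selects the one candidate whose implied slope passes all the uncorrelatedness tests (5). Since an infinite sample determines $P_E$, martingale convergence also shows that the posterior mean of $R_S$ given $m$ unlabelled effects is then consistent under each of the priors above.

For the class of all diffeomorphisms, the critical smoothness is $\frac12$. Recovery is possible if no nonzero difference of shapes lies in $B^{1/2}_{2,1}$. It is impossible if one lies in some $H^{1/2+\varepsilon}$, as Lemma 3 shows with a small $\alpha>0$.

**Corollary 1 (noise and several variables)** *Let $\mathcal S$ be identifiable under independence. Then $P_E$ almost surely determines the joint law of the rescaled cause and the effect in both of the following settings.*

*(i) The Independence Assumption holds, $S\in\mathcal S$, and $E$ is $g(C)$ plus independent centred Gaussian noise of unknown variance.*

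*(ii) $E_i=g_i(C_1,\dots,C_i)$ for $i=1,\dots,k$, where $g_i$ belongs to $\mathcal G_\alpha$ as a function of its last argument. Given its predecessors, $C_i$ has range $[b_i,b_i+a_i]$ and a shape in $\mathcal S$ that may depend on their rescaled values. Given all shapes and mechanisms, the $(a_i,b_i)$ have a joint density.*

**Proof** (i) Suppose that two noise variances explain $P_E$. Dividing characteristic functions shows that one of the two laws of $g(C)$ is a nondegenerate Gaussian convolution of the other, which contradicts compact support. So $P_E$ determines the variance and the law of $g(C)$, to which we apply $\Psi$.

(ii) Conditioning on $E_1,\dots,E_{i-1}$ is equivalent to conditioning on $C_1,\dots,C_{i-1}$. Given these causes, the other ranges, the shapes and the mechanisms, $(a_i,b_i)$ still has a density. Hence $\Psi$, applied to the conditional law of $E_i$, almost surely returns the conditional shape. This determines the rescaled $C_i$ as a function of $E_1,\dots,E_i$. ■

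### 4.2 The Number of Labels Needed

When the criterion of Theorem 1 fails, labels must supply what is missing. Let $\Pi$ be any Gaussian measure on $L^2[0,1]$ that is carried by shapes, with mean $S_0$ and Cameron–Martin space $\mathcal H$. The learner receives $P_E$ and $n$ independent labelled pairs $(E_i,f(E_i))$.

Let $\pi_n$ be the supremum over learners of the probability of returning $f$ exactly, in the worst case over all priors that satisfy the Independence Assumption and have $S\sim\Pi$.

**Theorem 2 (label complexity)** *Let $d:=\dim(\mathcal H\cap B^{\alpha+1/2}_{2,1})\in\{0,1,\dots,\infty\}$. Then $\pi_n>0$ if and only if $n\ge d$. If $d<\infty$, then $\pi_n\to1$. If $d=0$, then $\pi_0=1$.*

We use a duality argument from the theory of optimal recovery (Donoho, 1994).

**Lemma 7 (optimal test function)** *Let $\mathcal D\subset L^2[0,1]$ be convex and symmetric. Let $\ell$ be a linear functional on its span that is bounded on $\mathcal D$, and put*

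$$\omega_m:=\sup\{\ell(D):D\in\mathcal D,\ N_m(D)\le1\}. \tag{6}$$

*Then some $T_m\in L^2$ satisfies $|\langle T_m,\cdot\rangle|\le\omega_mN_m$ on $L^2$ and $|\ell-\langle T_m,\cdot\rangle|\le\omega_m$ on $\mathcal D$.*

**Proof** Let $q$ be the Minkowski functional of $\mathcal D$. By homogeneity, $\ell\le\omega_m(q+N_m)$ on $\operatorname{span}\mathcal D$. Regard $\ell$ as a functional on the diagonal of $\operatorname{span}\mathcal D\times L^2$. By the Hahn–Banach theorem it has an extension with

$$\ell_1(D)+\ell_2(D')\le\omega_mq(D)+\omega_mN_m(D').$$

Thus $\ell=\ell_1+\ell_2$ with $|\ell_1|\le\omega_mq$ and $|\ell_2|\le\omega_mN_m$. Since $N_m\le\sqrt m\|\cdot\|_2$, the functional $\ell_2$ is represented by some $T_m\in L^2$. ■

**Proof of Theorem 2** Given $P_E$, the labelled pairs are equivalent to $(U_i,R_S(U_i))$, where the $U_i$ are uniform and independent of $P_C$ and $g$. Recall that the coordinates of $S-S_0$ in any orthonormal basis of $\mathcal H$ are independent standard normal variables.

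*What $P_E$ reveals.* Let $d<\infty$. Choose an orthonormal basis of $\mathcal H$ whose first vectors $e_1,\dots,e_d$ span $\mathcal H\cap B$. Denote the first $d$ coordinates by $\theta$ and the others by $\eta$.

Fix $i>d$, and apply Lemma 7 to the unit ball of $\mathcal H$ and $\ell=\langle e_i,\cdot\rangle_{\mathcal H}$. The ball is weakly compact and $\ell$ vanishes on $\mathcal H\cap B$, so Lemma 6 gives $\omega_m\to0$. The variable $\langle T_m,S-S_0\rangle-\eta_i$ is centred normal with variance at most $\omega_m^2$. Along a subsequence with $\sum\omega_m^2<\infty$, it tends to zero almost surely. So does $\langle T_m,Y-S\rangle$, by (3) and Lemma 2. Hence

$$\langle T_m,Y-S_0\rangle\to\eta_i\quad\text{almost surely}.$$

The learner therefore knows $\eta$, whatever the prior on ranges and mechanisms. This settles the case $d=0$.

*What the labels add.* Let $0<d<\infty$. The learner forms the conditional law of $\theta$ given $\eta$ and the pairs $(U_i,R_S(U_i))$, which depends only on $\Pi$. It returns a heaviest atom of this law.

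The gradients $\nabla_\theta R_S(u)$, $u\in[0,1]$, span $\mathbb R^d$. Indeed, if the derivative of $R_S$ in a direction $x$ vanishes for all $u$, differentiation in $u$ shows that $\sum x_ie_i$ is constant, so $x=0$. The gradients are continuous in $u$. Hence those at $U_1,\dots,U_n$ span $\mathbb R^d$ with positive probability if $n\ge d$, and almost surely for all large $n$.

When they do, the map $\Gamma_n:\theta\mapsto(R_S(U_i))_{i\le n}$ is injective on some rational ball containing the true $\theta$, and remains so for larger $n$. The conditional mass of this ball is then an atom at $\theta$. Almost surely, every rational ball containing $\theta$ has positive conditional mass. This mass tends to one by martingale convergence, because the infinite sequence of labels determines $S$. Thus $\pi_n>0$ for $n\ge d$, and $\pi_n\to1$.

*Fewer labels never suffice.* Let $n<d\le\infty$. Now let $\theta\in\mathbb R^{n+1}$ be the coordinates along $n+1$ orthonormal vectors of $\mathcal H\cap B$, and let $\eta$ be the others. Take $\nu$ from Lemma 3 for the span of these vectors, so that $M_{S(\theta,\eta)}\ll M_{S(0,\eta)}$. It is then enough to show that success has probability zero when $P_E$ is drawn from $M_{S(0,\eta)}$, independently of $\theta$.

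Fix $\eta$, $P_E$ and the $U_i$. The output depends on $\theta$ only through $\Gamma_n(\theta)$, while distinct $\theta$ give distinct targets $R_S\circ Q^{-1}$. So $\Gamma_n$ is injective on the set of $\theta$ for which the learner succeeds.

The map $\Gamma_n:\mathbb R^{n+1}\to\mathbb R^n$ is real analytic, so its rank is constant outside a closed null set. By the constant rank theorem it is there, in local coordinates, a projection that forgets at least one coordinate. By Fubini's theorem, any measurable set on which it is injective is null. Hence $\pi_n=0$. ■

### 4.3 Finitely Many Unlabelled Points

Let $\alpha\ge1$, and let $\mathcal S$ be a convex set of shapes that is bounded in $C^\gamma$ and in the Lipschitz norm. Let $(a,b)$ be uniform on $\Omega$. The learner sees $m\ge2$ unlabelled effects and estimates $\ell(S)$, where $\ell$ is a continuous linear functional on $L^2$.

The *minimax error* is the infimum of all $\varepsilon$ for which some estimator is within $\varepsilon$ of its target with probability at least $\frac34$, for every $S\in\mathcal S$ and every $g\in\mathcal G_\alpha^1$.

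**Theorem 3 (minimax error at every sample size)** *The minimax error is $\asymp\omega_m$, where $\omega_m$ is given by (6) with $\mathcal D=\mathcal S-\mathcal S$. The constants do not depend on $m$ or $\ell$. The same holds for any fixed confidence level in $(\frac12,1)$.*

**Proof** *Upper bound.* Divide $[0,1]$ into $m-1$ equal cells. Let $\hat Y$ equal $\log(E_{(i+1)}-E_{(i)})$ on the $i$th cell, where $E_{(i)}=Q(U_{(i)})$ are the ordered effects. Take $T=T_m$ from Lemma 7, fix $S_0\in\mathcal S$, and use the estimate $\ell(S_0)+\langle T,\hat Y-S_0\rangle$. Its error is

$$\big[\langle T,S-S_0\rangle-\ell(S-S_0)\big]+\langle T,Y-S\rangle+\langle T,\hat Y-Y\rangle .$$

The first term has absolute value at most $\omega_m$. The second has expected absolute value $\lesssim\omega_m$, by (3) and Lemma 2.

For the third term, note that $\|Y'\|_2\lesssim1$ by (1). The mean value theorem gives, on the $i$th cell,

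$$\hat Y(u)=\log(U_{(i+1)}-U_{(i)})+Y(\tilde u(u)),\qquad\tilde u(u)\in[U_{(i)},U_{(i+1)}].$$

The uniform spacings are independent exponential variables divided by a common sum. Since $\int T=0$, this sum drops out. The spacings therefore contribute a centred variable of variance $\lesssim\|T\|_2^2/m$.

Next, $|\tilde u(u)-u|\le\zeta:=\max_i|U_{(i)}-i/m|+3/m$, and $\mathbf E\zeta\lesssim m^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. We have $|Y(\tilde u(u))-Y(u)|\le\int_{|x-u|\le\zeta}|Y'(x)|\,dx$, so Young's inequality gives $\|Y\circ\tilde u-Y\|_2\le2\zeta\|Y'\|_2$. Altogether, by (3),

$$\mathbf E|\langle T,\hat Y-Y\rangle|\lesssim\|T\|_2/\sqrt m\le\omega_m .$$

Markov's inequality gives the upper bound.

*Lower bound.* Let $\delta\in(0,1)$ be small. By convexity there are $S,S'\in\mathcal S$ with $N_m(S'-S)\le\delta$ and $\ell(S'-S)\ge\delta\omega_m/2$. After subtracting means, we can write

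$$S'=S+D_1+D_2,\qquad\|D_1\|_B+\sqrt m\|D_2\|_2\lesssim\delta,$$

with $D_1,D_2$ of mean zero. The mechanism will hide $D_1$, and the sampling noise will hide $D_2$.

Lemma 3(ii) provides a prior $\nu$ for which $\mathrm{TV}(M_S,M_{S+D_1})$ and $1-\nu(\mathcal G_\alpha^1)$ are arbitrarily small when $\delta$ is small.

The rescaled cause with shape $S$ has log density $-S\circ R_S^{-1}+\log\int e^S$. Moreover $\|R_{S'}^{-1}-R_{S+D_1}^{-1}\|_\infty\lesssim\|D_2\|_2$, and $S'$ is Lipschitz. So the log densities for $S'$ and $S+D_1$, which are uniformly bounded, are at $L^2$-distance $\lesssim\|D_2\|_2$. The relative entropy between samples of $m$ causes is therefore $\lesssim m\|D_2\|_2^2\lesssim\delta^2$. Applying a common range and mechanism cannot increase it.

With $g\sim\nu$, the laws of the sample under $S$ and $S'$ are thus arbitrarily close in total variation, uniformly in $m$. An estimator with error below $\delta\omega_m/4$, at a confidence level above $\frac12$, would distinguish them. This is a contradiction for a small enough constant $\delta$. ■

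### 4.4 Examples

Fix $\beta$ with $\alpha<\beta<\alpha+\frac12$, and let

$$D_\beta(u):=\sum_{j\ge0}2^{-j\beta}\cos(2\pi2^ju).$$

This function lies in $H^\alpha\cap C^\gamma$. Take a nonzero smooth $\chi\ge0$ supported in any subinterval of $(0,1)$. The test function $T_J:=2^{-J}(\chi(u)\sin(2\pi2^Ju))'$ has mean zero, and its Fourier transform decays rapidly away from $\pm2\pi2^J$. Hence, for large $J$,

$$\|T_J\|_2\lesssim1,\qquad|T_J|_*\lesssim2^{-Js},\qquad\langle T_J,D_\beta\rangle\asymp2^{-J\beta}.$$

So $D_\beta$ belongs to $B$ on no subinterval. Choosing $2^{Js}\asymp\sqrt m$ gives $N_m(D_\beta)\gtrsim2^{J(s-\beta)}$, and splitting the series at $J$ gives the reverse inequality.

**A one-parameter model.** Let $\mathcal S=\{\theta D_\beta:|\theta|\le1\}$. By Lemma 5, no two values of $\theta$ can be told apart without independence. By Theorem 1, all of them can with it. For $\alpha\ge1$, Theorem 3 gives the minimax rate

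$$m^{-\frac{\alpha+1/2-\beta}{2\alpha+1}}$$

for $\theta$. The exponent vanishes at the threshold.

This is also the minimax rate for $f$ in the uniform norm. Indeed, $\theta\mapsto R_{\theta D_\beta}$ is a smooth injective immersion of $[-1,1]$ into the continuous functions, and hence bi-Lipschitz. The empirical distribution and quantile functions convert estimates of $R_S$ and $f$ into each other at a cost of order $m^{-1/2}$.

**A nonparametric prior.** Let $X$ be a Gaussian process with squared exponential kernel, and let $S$ be $(1+\varepsilon D_\beta)X$ minus its mean. For $\varepsilon=0$ we have $d=\infty$, so no number of labels gives exact interpolation.

For $\varepsilon\ne0$, the elements of $\mathcal H$ are centred functions $(1+\varepsilon D_\beta)z$ with $z$ smooth. If one of them belonged to $B$, so would $D_\beta$ on any closed interval where $z$ has no zero. Thus $d=0$, and no label is needed. For small $\varepsilon$, this prior has every continuous shape in its support.

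**Some convexity is necessary.** Let $\alpha=0$, and consider the centred indicators of $\{u>u_0\}$ for $u_0\in(0,1)$. Their differences are discontinuous and so lie outside $B$. Draw $u_0$ uniformly and $(a,b)$ uniformly from $\Omega$. Let $\log g'$ be constant except for a unit jump at $6$, and follow $g$ by an independent increasing affine map whose parameters have a positive density.

Then $Y$ has two unit jumps, at $u_0$ and at some $u_1$, and $(u_0,u_1)$ has a positive density on $(0,1)^2$. Given $P_E$, both assignments of the jumps to cause and mechanism have positive probability. So Theorem 1 does not extend to arbitrary sets of shapes.

## 5. Conclusions

For increasing mechanisms and convex or Gaussian models of the shape, we have determined which part of the effect distribution can be attributed to the cause. A mechanism adapted to the cause can hide every change of shape that is as smooth as its own logarithmic slope. An independent mechanism can hide only the changes that are half a derivative smoother. Unlabelled effects reveal the rest exactly, and labels are needed only for the hidden part.

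The results also show the limits of the independence postulate. It cannot replace labels in models that contain a smooth change of shape, and many common models do. Our criterion uses convexity in log quantile coordinates, and the finite-sample bounds require $\alpha\ge1$. Sharp rates for rougher mechanisms remain open, as does a criterion for multivariate mechanisms that are not triangular.

## Appendix A. Proof of Lemma 1

Substitution proves the bound on $L^2$ and $H^1$, and interpolation gives it for $0<t<1$. For $1<t\le r$, use $(w\circ\varphi)'=\varphi'\cdot(w'\circ\varphi)$ and induction. This works because multiplication by a $C^\gamma$ function is bounded on $H^{t-1}$ when $0\le t-1<\gamma$ (Triebel, 1983, Section 2.8.2). The same fact covers smooth multipliers.

Now let $\mathcal A$ be any linear map that is bounded on $L^2$ and on $H^r$. Applying the better of the two bounds to each $\Delta_iw$ gives

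$$\|\Delta_j\mathcal Aw\|_2\lesssim t_j(w):=\sum_i\min\{1,2^{(i-j)r}\}\|\Delta_iw\|_2 . \tag{7}$$

Since $0<s<r$, summing geometric series yields

$$\sum_j2^{js}t_j(w)\lesssim\|w\|_B . \tag{8}$$

So $\mathcal A$ is bounded on $B$. ■

## Appendix B. Proof of Lemma 3

We generate the inverse mechanism from Brownian motions in such a way that a change of shape becomes an adapted drift. We use the following consequence of Girsanov's theorem.

**Lemma 8 (adapted drifts)** *Let $Z=(Z_j)_{j\ge0}$ be independent Brownian motions on $[0,\infty)$. Let $(v_j)$ be progressively measurable, with $\mathcal E:=\sum_j\int v_j^2<\infty$ almost surely. Then the law of $\tilde Z:=(Z_j+\int_0^\cdot v_j)_j$ is absolutely continuous with respect to that of $Z$. For every $x>0$, their total variation distance is at most $\mathbf P(\mathcal E>x)+\sqrt x$.*

**Proof** Stop the drift when its accumulated energy reaches $x$. Novikov's condition holds, so the resulting process has the law of $Z$ under an equivalent measure, at relative entropy at most $x/2$. It agrees with $\tilde Z$ on $\{\mathcal E\le x\}$. Pinsker's inequality gives the bound, and letting $x\to\infty$ gives absolute continuity. ■

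*Step 1: one-sided filters.* We use a reproducing formula of the type given by Rychkov (1999). Choose a smooth $A$ supported in $(0,1)$, with $\int A=1$ and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put $A_j(x):=2^jA(2^jx)$ for $j\ge0$, put $A_{-1}:=0$, and define

$$K_j:=A_j+A_{j-1},\qquad L_j:=A_j-A_{j-1}.$$

These filters are supported in $[0,1]$. By telescoping, scaling and the vanishing moments, respectively,

$$\sum_{j\le J}K_j*L_j=A_J*A_J,\qquad\|K_j\|_{H^t}\lesssim2^{j(t+1/2)},\qquad\|L_j*w\|_2\lesssim\min\{\|w\|_2,\,2^{-jr}\|w\|_{H^r}\}. \tag{9}$$

*Step 2: the prior.* We may assume $V\ne\{0\}$. Extend a basis $D^{(l)}$ of $V$ to $\mathbb R$, at most doubling the $B$-norms, and extend the other elements linearly. Put

$$t_j:=\sum_l\big(t_j(D^{(l)})+2^{-jr}\|D^{(l)}\|_B\big),\qquad\sigma_j^2:=2^{-js}t_j,\qquad\mu:=\sum_j2^{js}t_j .$$

By (8), $\mu\lesssim\sum_l\|D^{(l)}\|_B$. The variances are chosen so that

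$$\sum_j2^{2js}\sigma_j^2=\mu=\sum_jt_j^2/\sigma_j^2 . \tag{10}$$

The first sum will control the smoothness of the mechanism, and the second the energy of the drift.

For $k\in\mathbb N$ define

$$G^k(y):=\sum_j\sigma_j\int_0^kK_j(y-x)\,dZ_j(x).$$

This function vanishes outside $[0,k+1]$. By (9) and (10), $\mathbf E\|G^k\|^2_{H^\alpha}\lesssim k\mu$.

The $l$th derivative of the $j$th summand is pointwise Gaussian, with standard deviation $\lesssim\sigma_j2^{j(l+1/2)}\le\sqrt\mu\,2^{j(l-\alpha)}$. The inequality $\|w\|_\infty^p\le p\|w\|_p^{p-1}\|w'\|_p$ bounds its expected supremum by a multiple of $\sqrt\mu\,2^{j(l-\alpha+1/p)}$. If $\alpha>0$, choose $1/p<\alpha-\gamma$ and interpolate between integer orders. The series then converges in $C^\gamma$, its sum is continuous, and $\mathbf E\|G^k\|_{C^\gamma}\lesssim\sqrt\mu$ for fixed $k$.

Let $G$ be the function that agrees with $G^k$ on $(-\infty,k]$ for every $k$, and put

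$$h(y):=\int_0^ye^{G},\qquad g:=h^{-1}.$$

Each $G(y)$ is centred Gaussian with variance $\lesssim\mu$, so $e^{2G}$ and $G^2e^G$ are almost surely locally integrable. The increments $h(2i)-h(2i-1)$, $i\ge1$, are positive and i.i.d., and $h(y)=y$ for $y\le0$. Hence $h$ is a bijection of $\mathbb R$. As $h'>0$ almost everywhere, $g$ is locally absolutely continuous, with $\log g'=-G\circ g$.

For $\alpha=0$, we have $\int_0^{h(k)}(\log g')^2=\int_0^kG^2e^G<\infty$. For $\alpha>0$, the map $g$ is a diffeomorphism. Lemma 1, applied to the inverse of $h^k:=\int_0^\cdot e^{G^k}$, shows that $\log g'$ is locally in $H^\alpha$. In both cases $g\in\mathcal G_\alpha$. Let $\nu$ be its law.

*Step 3: moving the change of shape into the mechanism.* Fix a shape $S$ and $D\in V$. On $[0,1]$, the map $R_S\circ R_{S+D}^{-1}$ has logarithmic slope $\kappa-D\circ R_{S+D}^{-1}$, for a constant $\kappa$ with $|\kappa|\le\|D\|_\infty$. We extend this function to $\mathbb R$ as

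$$\tau_0:=\chi\cdot(\kappa-D\circ R_{S+D}^{-1})+\lambda\chi_0 .$$

Here $\chi$ is a smooth cutoff, equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Its support extends so little to the left of $0$ that $|\int_{-1}^0(e^{\tau_0}-1)|\le\frac12$. The smooth function $\chi_0\ge0$ is positive exactly on $(-2,-1)$. Since $\lambda\mapsto\int(e^{\lambda\chi_0}-1)$ is a diffeomorphism onto $(-1,\infty)$, we can choose $\lambda$ so that $\int_{-2}^0(e^{\tau_0}-1)=0$.

The map $\psi(x):=\int_0^xe^{\tau_0}$ is then the identity on $(-\infty,-2]$ and equals $R_S\circ R_{S+D}^{-1}$ on $[0,1]$. For $(a,b)\in\Omega$, define

$$\tilde h:=b+a\,\psi\Big(\frac{h-b}a\Big),\qquad\tau:=\tau_0\Big(\frac{h-b}a\Big).$$

The function $\tau$ is continuous and vanishes unless $1\le h\le10$. We have $\tilde h(y)=\int_0^ye^{G+\tau}$ and

$$h^{-1}(b+aR_{S+D})=\tilde h^{-1}(b+aR_S). \tag{11}$$

Thus the pairs $(S+D,h)$ and $(S,\tilde h)$ produce the same effect distribution.

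*Step 4: the drift.* Put $v_j:=(L_j*\tau)/\sigma_j$. Since all filters are supported in $[0,1]$, the values $G(y)$, $h(y)$, $\tau(y)$ and $v_j(y)$ depend only on $Z$ up to time $y$.

The stochastic integrals in Step 2 can be defined pathwise by integration by parts. Replacing $Z_j$ by $Z_j+\int_0^\cdot v_j$ adds $A_J*A_J*\tau$ to the $J$th partial sum of $G$, by (9), and this tends to $\tau$. So the measurable map that produces $h$ from $Z$ produces $\tilde h$ from $\tilde Z$.

It remains to bound the energy. Choose a random $k$ with $h(k)>10$. We claim that there is an almost surely finite $\Lambda$ such that, for all $w$ supported in $[-2,2]$ and $t\in\{0,r\}$,

$$\int_\Omega\Big\|w\Big(\frac{h-b}a\Big)\Big\|_{H^t}^2\,da\,db\le\Lambda^2\|w\|_{H^t}^2 . \tag{12}$$

For $\alpha\ge\frac12$, replacing $h$ by $h^k$ does not change the composition, and Lemma 1 applies. For $\alpha<\frac12$ we have $r=1$, and the composition is supported in $[0,k]$. Integrating over $b$ first bounds the contribution of the function by $2k\|w\|_2^2$ and that of its derivative by $\|w'\|_2^2\int_0^ke^{2G}$. This proves (12).

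Now decompose

$$\tau_0=(\kappa\chi+\lambda\chi_0)-\sum_i\chi\cdot\big((\Delta_iD)\circ R_{S+D}^{-1}\big).$$

Apply Lemma 1, (12) and the last bound in (9) to each term, as in (7). The smooth first term contributes $O(2^{-jr})$, and the sum contributes $O(t_j(D))$. We obtain

$$\Big(\int_\Omega\|L_j*\tau\|_2^2\,da\,db\Big)^{1/2}\lesssim\Lambda\,t_j ,$$

with a constant that depends on $S$ and $D$ but not on $j$. By (10),

$$\int_\Omega\mathcal E\,da\,db\lesssim\Lambda^2\mu<\infty . \tag{13}$$

For almost every $(a,b)$, Lemma 8 now shows that the law of $\tilde h$ is absolutely continuous with respect to that of $h$. Together with (11), this gives $M_{S+D}\ll M_S$ and proves part (i).

*Step 5: small changes.* Let $\alpha\ge\frac12$ and $0<\|D\|_B\le\delta\le1$, and use $D$ itself as the basis of $V$. Then $\mu\lesssim\delta$. The cutoff $\chi$ can be fixed in advance, and $|\kappa|+|\lambda|\lesssim\|D\|_B$. Hence the constant in (13) depends only on the bound for $\|S\|_{C^\gamma}$.

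By Step 2, $\|G^{11}\|_{H^\alpha}+\|G^{11}\|_{C^\gamma}\to0$ in probability as $\delta\to0$, uniformly in $D$. When these norms are small, we have $h(11)>10$, and Lemma 1 gives $\Lambda\lesssim1$ and $g\in\mathcal G_\alpha^1$. So $\nu(\mathcal G_\alpha^1)\to1$. By (13), $\mathcal E\to0$ in probability, jointly over $Z$ and $(a,b)$. Averaging the bound of Lemma 8 over $\Omega$ proves part (ii). ■
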